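\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{{\bf M}}
\newcommand{\kc}{\kappa_{\rm crit}}
\DeclareMathOperator{\ind}{ind}

\title{The strongest stable massless column with a follower load and $n$ relocatable masses: an exact local optimum and global bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A uniform massless cantilever carries $n$ concentrated masses, one of them at the tip, and is compressed by a follower force. Kirillov and Overton conjectured that, without damping, the supremum of the critical load parameter over all positions and sizes of the masses is $K_n=\kappa_0+(n-1)\pi$, where $\kappa_0$ is the first positive root of $\tan\kappa=\kappa$. We prove that the supremum lies in $[K_n,K_n+0.22)$ for every $n$ and equals $K_n$ for $n\le3$. Our main theorem shows, for every $n\ge2$, that $K_n$ is the exact supremum over all designs whose first mass lies below, or sufficiently close to, its conjectured position. The other $2n-3$ design variables are unrestricted, and the limiting positions of all the masses are found explicitly. The unrestricted conjecture remains open for $n\ge4$. We also prove that uniform external damping of any positive size, in the absence of internal damping, limits the critical load parameter to $2\pi$ for all $n$.
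\end{abstract}

\section{Introduction}

Take a straight elastic rod, clamp its base, and press on its tip with a force that stays tangent to the deformed axis. This is the Beck column \cite{Beck}. The force has no potential, so the load at which the straight form becomes unstable depends on the distribution of mass as well as on the stiffness \cite{Bolotin}. Instability sets in by flutter, when two frequencies merge, or by divergence. The flutter thresholds of such columns have been measured in the laboratory \cite{Bigoni}.

Numerical optimization has produced columns several times stronger than the uniform one \cite{Ringertz,LS}. Optimality is hard to certify, because the critical load is a discontinuous function of the design and stability must hold at every smaller load. Exact solutions have been obtained for pendulum models \cite{Kirillov}.

A massless rod with concentrated masses retains these difficulties in finite dimensions \cite{Bolotin,KR,Ingerle}. Kirillov and Overton \cite{KO} asked for the best positions and sizes of $n$ masses. Let $\kappa^2=Pl^2/EI$, where $P$ is the force, $l$ the length and $EI$ the bending stiffness. They conjectured that the supremum of the critical value of $\kappa$ is
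\begin{equation}\label{Kn}
K_n=\kappa_0+(n-1)\pi,\qquad \tan\kappa_0=\kappa_0,\quad \kappa_0=4.4934\ldots
\end{equation}
The case $n=1$ is classical. For $n=2$ they derived \eqref{Kn} from the stability diagrams and checked global optimality numerically. They also gave numerical evidence for $n=3,4,5$, in the last two cases with the first mass fixed at its conjectured position $\kappa_0/K_n$. They left the other positions undetermined, and noted that they knew of no proof of even local optimality in problems of this kind.

The main purpose of this paper is to prove such a result for every $n$. Theorem~\ref{local} shows that $K_n$ is the exact supremum among all designs whose first mass is not more than some $\varepsilon_n>0$ above its conjectured position. Every maximizing sequence in this class tends to the positions
\begin{equation}\label{astar}
\alpha_i^*=\frac{\kappa_0+(i-1)\pi}{\kappa_0+(n-1)\pi},\qquad i=1,\dots,n.
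\end{equation}
For $n=3$ this gives $\alpha_2^*=0.70848\ldots$, which explains the value $0.7085$ computed in \cite{KO}. With no restriction on the design, we locate the supremum to within $0.22$ for every $n$ (Section~\ref{sec:bounds}) and prove the conjecture for $n=2,3$ (Section~\ref{sec:small}). We do not prove the unrestricted conjecture for $n\ge4$. Section~\ref{sec:damping} shows that uniform external damping, acting alone, removes the growth in $n$.

Two of our tools are classical: the stabilization of a matrix by a strongly graded diagonal factor, due to Fisher and Fuller \cite{FF}, and the max--min bound on the effect of intermediate supports (see \cite{OA}). The role of static criteria for massless rods is also known \cite{Bolotin,KR}. These ideas give the bounds of Section~\ref{sec:bounds}. To obtain the exact value we must also exclude designs in which comparable masses cancel one another's effect at the highest load. We do this in Section~\ref{sec:local} by deriving an inequality between the masses from the absence of flutter at lower loads.

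\section{A massless column with concentrated masses and its supported counterparts}

Let the rod have unit length. A \emph{design} consists of positions $0<\alpha_1<\dots<\alpha_n=1$ and masses $m_i>0$. The deflection under a unit transverse force at $\alpha$ satisfies $y''''+\kappa^2y''=\delta_\alpha$, with $y(0)=y'(0)=0$ and $y''=0$ beyond $\alpha$. It equals $\kappa^{-3}G(\kappa\xi,\kappa\alpha)$, where
\begin{equation}\label{G}
G(x,x')=\sin x'-x\cos x'+\begin{cases}\sin(x-x'),&x\le x',\\ x-x',&x\ge x'.\end{cases}
\end{equation}
The squared frequencies are positive multiples of the reciprocals of the eigenvalues of the matrix $\M=\big(G(\kappa\alpha_i,\kappa\alpha_j)m_j\big)$; see \cite{KO}.

Call a load \emph{admissible} if all eigenvalues of $\M$ are real and nonnegative. Let $\kc$ be the largest $K$ such that all loads in $(0,K]$ are admissible, and let $\kappa_n^*$ be the supremum of $\kc$ over all designs. Stability requires positive semisimple eigenvalues, which is slightly more. Our upper bounds use only admissibility, and the designs we construct have positive simple eigenvalues, so the results hold under either convention.

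For a finite set $S\subset(0,1]$ put $D_\kappa(S)=\det\big(G(\kappa\alpha,\kappa\alpha')\big)_{\alpha,\alpha'\in S}$, with $D_\kappa(\emptyset)=1$. Then
\begin{equation}\label{chi}
\chi_\kappa(t)=\det({\bf I}+t\M)=\sum_{S\subset\{\alpha_1,\dots,\alpha_n\}}t^{|S|}D_\kappa(S)\prod_{\alpha_i\in S}m_i .
\end{equation}
At an admissible load this polynomial has nonnegative coefficients and only real zeros.

We shall use the notation
\[
g(x)=G(x,x)=\sin x-x\cos x,\qquad h(x)=2-2\cos x-x\sin x,\qquad \gamma=-\cos\kappa_0=0.2172\ldots
\]
Thus $h'=g$, $g'=x\sin x$, $\sin\kappa_0=-\gamma\kappa_0$, and
\begin{equation}\label{glat}
g(\kappa_0+k\pi)=(-1)^k\gamma\pi k .
\end{equation}
The positive zeros $\rho_1=\kappa_0<\rho_2=7.7252\ldots<\cdots$ of $g$ are simple and satisfy $\rho_k=k\pi+\arctan\rho_k$. Hence
\begin{equation}\label{rho}
\rho_{n-1}<K_n<\rho_n<(n+\tfrac12)\pi<K_n+0.22\qquad(n\ge2).
\end{equation}

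The minors in \eqref{chi} are governed by a conservative problem. With $a=\max S$, let
\[
H_S=\{y\in H^2(0,a):\ y(0)=y'(0)=0,\ y|_S=0\},\qquad E_\kappa(y)=\int_0^a(y''^2-\kappa^2y'^2)\,d\xi .
\]
The \emph{buckling loads} of $S$ are the values $\kappa>0$ at which $E_\kappa$ is degenerate on $H_S$. Let $b(S)$ be the smallest. The number $\ind_\kappa(S)$ of buckling loads below $\kappa$, counted with multiplicity, is the largest dimension of a subspace on which $E_\kappa$ is negative definite. One linear constraint lowers that dimension by zero or one.

\begin{lemma}\label{index}
The buckling loads of $S$ are simple and are exactly the positive zeros of $D_\kappa(S)$. At other loads $D_\kappa(S)$ has the sign $(-1)^{\ind_\kappa(S)}$. If $D_\kappa(S)\ge0$ for $0<\kappa<K$, then
\[
K\le b(S)\le \rho_{|S|}/\max S .
\]
\end{lemma}

\begin{proof}
A buckling mode is a nonzero $C^2$ function in $H_S$ which solves $y''''+\kappa^2y''=0$ between the supports and has $y''(a)=0$. Continued linearly beyond $a$, it is the deflection caused by a nonzero set of forces on $S$, and it vanishes on $S$. Conversely, every such deflection is a buckling mode. This identifies the zeros of $D_\kappa(S)$.

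If a mode had $y''(0)=0$, it would be a multiple of $\kappa\xi-\sin\kappa\xi$ on the first span. It vanishes at the first support, so it would vanish on that span. Repeating the argument span by span gives $y=0$. Hence the buckling loads are simple.

For $S=\{a\}$ we have $D_\kappa(S)=g(\kappa a)$, and the sign rule follows. For general $S$, assume $D_\kappa(S)\ne0$ and $g(\kappa a)\neq0$, and put
\[
\Gamma_\alpha(\xi)=\kappa^{-3}\Big[G(\kappa\xi,\kappa\alpha)-\frac{G(\kappa\xi,\kappa a)\,G(\kappa a,\kappa\alpha)}{g(\kappa a)}\Big],\qquad \alpha\in S\setminus\{a\}.
\]
These functions belong to $H_{\{a\}}$, and integration by parts gives $E_\kappa(\Gamma_\alpha,y)=y(\alpha)$ on that space. Their Gram matrix $\Gamma=(\Gamma_\alpha(\alpha'))$ is therefore symmetric. By the Schur complement formula, $D_\kappa(S)=\kappa^{3(|S|-1)}g(\kappa a)\det\Gamma$. Thus $\Gamma$ is nonsingular, and $H_{\{a\}}$ is the $E_\kappa$-orthogonal direct sum of $H_S$ and the span of the $\Gamma_\alpha$. Consequently $\Gamma$ has $\ind_\kappa(\{a\})-\ind_\kappa(S)$ negative eigenvalues, which proves the sign rule. The case $g(\kappa a)=0$ follows by continuity in $\kappa$.

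In particular $D_\kappa(S)<0$ just above $b(S)$, so $K\le b(S)$. Finally, if $\kappa a>\rho_{|S|}$, then $\ind_\kappa(\{a\})\ge|S|$. The other $|S|-1$ supports leave a negative direction, so $b(S)<\kappa$.
\end{proof}

\section{Global bounds on the supremal load interval for $n$ masses}\label{sec:bounds}

\begin{theorem}\label{bounds}
For every $n\ge1$,
\[
K_n\le\kappa_n^*\le\rho_n<K_n+0.22 .
\]
For any $K<K_n$ and all sufficiently small $\epsilon>0$, the design $\alpha_i=\alpha_i^*$, $m_i=\epsilon^{i-1}$ has positive simple eigenvalues for $0<\kappa\le K$.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{index} applied to the coefficient of $t^n$ in \eqref{chi}.

Let $S_j=\{\alpha_1^*,\dots,\alpha_j^*\}$ and $y\in H_{S_j}$. The first span contributes a nonnegative amount to $E_{K_n}(y)$, because $b(S_1)=K_n$. Every other span has length $\pi/K_n$, and $y'$ has mean zero on it, so its contribution is nonnegative by Wirtinger's inequality. Hence $b(S_j)\ge K_n$, and $d_j(\kappa)=\kappa^{-3j}D_\kappa(S_j)$ is positive on $(0,K]$.

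As $\kappa\to0$, the matrix $\kappa^{-3}G(\kappa\alpha_i^*,\kappa\alpha_j^*)$ tends to the Gram matrix in $L^2(0,1)$ of the linearly independent functions $(\alpha_i^*-\xi)_+$. So the $d_j$ are continuous and positive on $[0,K]$. With $d_0=1$, we have uniformly on this interval
\[
\chi_\kappa(\kappa^{-3}t)=\sum_{j=0}^n\epsilon^{j(j-1)/2}\big(d_j(\kappa)+O(\epsilon)\big)t^j .
\]
At $t=-\epsilon^{1/2-k}$, $k=0,\dots,n$, the $j$th term carries the power $\epsilon^{((j-k)^2-k^2)/2}$. For small $\epsilon$ the term $j=k$ dominates, so the sign is $(-1)^k$. The polynomial therefore has $n$ distinct negative zeros.
\end{proof}

The formulation in \cite{KO} also allows masses that vanish, coincide or sit at the clamp. Such a design has fewer than $n$ effective masses, so $\kc\le\rho_{n-1}<K_n$, and we lose nothing by excluding it.

The static argument gives the exact bound when the first mass is too low.

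\begin{lemma}\label{low}
Let $n\ge2$ and $0<\alpha<\alpha_1^*$. Then $\ind_{K_n}(\{\alpha,1\})=n-1$. Consequently every design with $\alpha_1<\alpha_1^*$ has $\kc<K_n$.
\end{lemma}

\begin{proof}
By \eqref{rho}, $\ind_{K_n}(\{1\})=n-1$, so the index in question is $n-2$ or $n-1$. Put $x=K_n\alpha$ and $\delta=\kappa_0-x\in(0,\kappa_0)$. From \eqref{G} and \eqref{glat},
\[
(-1)^{n-1}D_{K_n}(\{\alpha,1\})=\gamma\pi(n-1)g(x)+(\gamma\delta+\sin\delta)\big[g(x)+(K_n-x)(1-\cos x)\big].
\]
Here $g(x)>0$. Also $\gamma\delta+\sin\delta>0$, since $\sin\delta/\delta$ decreases to $-\gamma$ on $(0,\kappa_0)$. The right side is positive, so the index is $n-1$ by Lemma~\ref{index}. The remaining $n-2$ supports leave a negative direction, whence $\kc\le b(\{\alpha_1,\dots,\alpha_n\})<K_n$.
\end{proof}

\section{Derivation of the global supremum for two and three masses}\label{sec:small}

\begin{theorem}\label{small}
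For $n=2$ and $n=3$, every design has $\kc<K_n$. Thus $\kappa_n^*=K_n$, and the supremum is not attained.
\end{theorem}

To prove this, suppose that $\kc\ge K_n$ and write $x_i=K_n\alpha_i$. Lemma~\ref{low} gives $x_1\ge\kappa_0$.

\subsection{The case $n=2$}

We have $\kappa_0\le x_1<x_2=K_2<\rho_2$. At $\kappa=K_2$ the trace $m_1g(x_1)+m_2g(x_2)$ of $\M$ is negative, a contradiction.

\subsection{The case $n=3$}

Write $L=K_3=10.7765\ldots$, $S=\{\alpha_1,\alpha_2,1\}$ and $D_{ij}(\kappa)=D_\kappa(\{\alpha_i,\alpha_j\})$. By Lemma~\ref{index}, $E_L\ge0$ on $H_S$. Testing with the clamped--pinned mode of the last span gives $L-x_2\le\kappa_0$, that is, $x_2\ge2\pi$.

For a pair $T\subset S$, one constraint turns $H_T$ into a subspace of $H_S$. The constraint is either the missing interior support, or $y'(\alpha_2)=0$ followed by extension by zero. Thus $\ind_\kappa(T)\le1$ for $\kappa\le L$, and Lemma~\ref{index} gives
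\begin{equation}\label{pairs}
D_{ij}(\kappa)\le0\qquad\text{if } i<j \text{ and } \rho_2/\alpha_j<\kappa\le L,
\end{equation}
with equality at finitely many loads at most. If $x_2>\rho_2$, the coefficient of $t^2$ in \eqref{chi} would be negative at some load below $L$. Hence $2\pi\le x_2\le\rho_2$.

Add the trace of $\M$ at $\kappa=L$ to $\gamma$ times its trace at $\kappa=2\pi$. The third mass cancels, leaving
\[
m_1F(x_1)+m_2F(x_2)\ge0,\qquad F(x)=g(x)+\gamma g(2\pi x/L).
\]
We have $g\le\pi$ on $[0,2\pi]$ and $g<-\gamma\pi$ on $[3\pi/2,K_2)$, so $F<0$ on the latter interval. On $[K_2,\rho_2]$ we have $F'(x)\ge x(\sin x-\gamma)>0$. Moreover $F(\rho_2)<0$, because $2\pi\rho_2/L=4.504\ldots$ lies in $(\kappa_0,\rho_2)$. Thus $F<0$ on $[3\pi/2,\rho_2]$, and therefore
\[
x_1=\kappa_0+u<3\pi/2,\qquad 0\le u<0.22 .
\]

The trace at $L$ gives $m_3g(L)\ge m_2|g(x_2)|$. For $\rho_2<\kappa\le L$, the coefficient of $t^2$ and \eqref{pairs} give $m_2D_{12}\ge m_3|D_{13}|$. Hence
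\begin{equation}\label{Psi}
\Psi(\kappa):=g(L)D_{12}(\kappa)-g(x_2)D_{13}(\kappa)\ge0\qquad(\rho_2<\kappa\le L).
\end{equation}
We contradict this in each of two cases.

\smallskip\noindent\emph{Case 1: $x_2=K_2+v$ with $0<v<0.1$.} Put
\[
p=\gamma u+\sin u\in[0,0.27),\qquad B=\gamma+\gamma\kappa_0x_1+\cos u>5.5,\qquad C=\gamma+\gamma\kappa_0x_2<8 .
\]
Formula \eqref{G} gives $G(x_1,L)=p$ and
\[
G(x_1,x_2)=B\sin v-p\cos v,\qquad g(x_2)=C\sin v-\gamma(\pi+v)\cos v .
\]
For $x\ge x_1$ we have $G(x,x_1)=(1-\cos x_1)(x-\kappa_0-d)$, where $d=u-g(x_1)/(1-\cos x_1)$. Since $-1\le g(x_1)\le0$ and $\cos x_1\le0$, we have $0\le d\le1.22$. Hence $G(L,x_1)>0$ and
\[
\frac13<r:=\frac{G(x_2,x_1)}{G(L,x_1)}=\frac{\pi+v-d}{2\pi-d}\le\frac{\pi+v}{2\pi}.
\]
Expanding the determinants in \eqref{Psi}, we obtain
\[
\frac{\Psi(L)}{G(L,x_1)}=-\gamma p(\pi+v-2\pi r)\cos v-(2\pi\gamma rB-pC)\sin v .
\]
This is negative, because $2\pi\gamma rB>2.4$ and $pC<2.2$.

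\smallskip\noindent\emph{Case 2: $x_2=K_2-v$ with $0\le v\le\kappa_0-\pi$.} Expansion of \eqref{G} gives, for $\ell>0$,
\begin{equation}\label{two}
g(x)g(x+\ell)-G(x,x+\ell)G(x+\ell,x)=g(x)g(\ell)+h(x)\,\ell\sin\ell .
\end{equation}
Choose $\kappa=zL$ with $z(L-x_1)=11\pi/6$. Then $11/12\le z<0.95$, so $\rho_2<\kappa<L$ and $4.1<zx_1<\kappa_0$. On $[4.1,\kappa_0]$ the function $g$ decreases from below $1.54$ to zero, while $h$ increases from above $6.5$. Thus $k=g(zx_1)/h(zx_1)$ lies in $[0,1/4]$.

The length $\ell=z(x_2-x_1)=11\pi/6-z\pi-zv$ satisfies $0<\ell<2.88$ and $\sin\ell\le\pi-\ell\le0.37+v$. By \eqref{two},
\[
\frac{D_{12}(\kappa)}{h(zx_1)}\le\pi k+1.07+2.88v,\qquad -\frac{D_{13}(\kappa)}{h(zx_1)}\ge2.87+5.4k .
\]
The function $g$ is convex on $[2\pi,K_2]$, and comparison with its chord gives $-g(x_2)/g(L)\ge\frac12+3v$. Therefore
\[
\frac{\Psi(\kappa)}{g(L)h(zx_1)}\le\pi k+1.07+2.88v-(\tfrac12+3v)(2.87+5.4k)\le0.45k-0.36<0 .
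\]
This completes the proof of Theorem~\ref{small}.\qed

\section{Derivation of an exact local optimum for any number of masses}\label{sec:local}

\begin{theorem}\label{local}
For every $n\ge2$ there are constants $\varepsilon_n>0$ and $R_n<\infty$ with the following properties.
\begin{enumerate}
\item[(i)] Every design with $\alpha_1\le\alpha_1^*+\varepsilon_n$ has $\kc<K_n$, whatever the masses and the other positions. The supremum of $\kc$ over these designs is $K_n$.
\item[(ii)] If $\kc\to K_n$ along a sequence of these designs, then $\alpha_i\to\alpha_i^*$ for all $i$, and $m_1/m_i\to\infty$ for all $i\ge2$.
\item[(iii)] Every design with $m_1\ge R_n\max_{i\ge2}m_i$ has $\kc<K_n$, whatever the positions.
\end{enumerate}
\end{theorem}

We first show that the positions of a competing sequence must converge to \eqref{astar}. We then compute a limit of its characteristic polynomials at loads just below $K_n$. Reality of the zeros of this limit will force the masses $m_2,\dots,m_n$ to contribute a negative total to the trace of $\M$. The first mass can compensate only while $\kappa\alpha_1<\kappa_0$.

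\subsection{The limiting positions}

\begin{lemma}\label{rigid}
Let a sequence of sets $S=\{\alpha_1<\dots<\alpha_n=1\}$ satisfy $\liminf b(S)\ge K_n$ and $\limsup\alpha_1\le\alpha_1^*$. Then $\alpha_i\to\alpha_i^*$ for every $i$.
\end{lemma}

\begin{proof}
It suffices to treat a subsequence along which $\alpha_i\to\bar\alpha_i$. We choose a space $V\subset H_{\{1\}}$ of dimension $n-1$ whose members vanish at $\bar\alpha_1$.

If $0<\bar\alpha_1<\alpha_1^*$, Lemma~\ref{low} lets us take $E_{K_n}$ negative definite on $V$. If $\bar\alpha_1=0$, we can do the same with functions vanishing near $0$, since these are dense in $H_{\{1\}}$ and $\ind_{K_n}(\{1\})=n-1$.

If $\bar\alpha_1=\alpha_1^*$, let $V$ be spanned by the functions $\phi_1,\dots,\phi_{n-1}$ with
\[
\phi_k(\xi)=\sin\frac{kK_n(\xi-\alpha_1^*)}{n-1}\qquad(\alpha_1^*\le\xi\le1).
\]
On $[0,\alpha_1^*]$ take $\phi_k$ to be the multiple of the buckling mode $G(K_n\xi,\kappa_0)$ that makes $\phi_k'$ continuous. This is possible because the end slope of that mode is $K_n(1+\gamma)\ne0$. The first span contributes no energy. By orthogonality of the sines, $E_{K_n}\le0$ on $V$, with equality only on multiples of $\phi_{n-1}$.

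Fix $\zeta\in C_c^\infty(0,1)$ equal to one near $\bar\alpha_1$, or $\zeta=0$ if $\bar\alpha_1=0$. For each $S$ far enough along the sequence, choose a unit vector $y\in V$ such that $\tilde y=y-y(\alpha_1)\zeta$ vanishes at the $n-2$ points $\alpha_2,\dots,\alpha_{n-1}$. Then $\tilde y\in H_S$. Along a subsequence, $\tilde y$ converges in $H^2$, and hence in $C^1$, to a unit vector $\bar y\in V$. Since $\liminf b(S)\ge K_n$, we have $E_{K_n}(\bar y)\ge0$.

It follows that $\bar\alpha_1=\alpha_1^*$ and that $\bar y$ is a multiple of $\phi_{n-1}$. Its zeros in $[\alpha_1^*,1]$ are the $n$ points $\alpha_i^*$, and they are simple. Each $\bar\alpha_i$ is one of these zeros. No two $\bar\alpha_i$ coincide, since Rolle's theorem would then give a double zero.
\end{proof}

\subsection{The limiting characteristic polynomial}

Let $1\le N\le n-1$, and place masses $\mu_0,\dots,\mu_N$ at $\alpha_1^*,\dots,\alpha_{N+1}^*$. At the load $\kappa=(1-s)K_n$ write $G_{kl}(s)=G(\kappa\alpha_{k+1}^*,\kappa\alpha_{l+1}^*)$ for $0\le k,l\le N$. From \eqref{G},
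\begin{equation}\label{lattice}
G_{kl}(0)=\pi\big[(-1)^l\gamma k+(k-l)_+\big],\qquad G_{0l}'(0)=(-1)^lA\big[l+(1+\gamma)c\big],
\end{equation}
where
\[
A=\pi(1+\gamma+\gamma\kappa_0^2),\qquad c=\frac{\gamma\kappa_0^3}{(1+\gamma)A}>0 .
\]
In particular row $0$ vanishes at $s=0$. For $k\ge2$, the second difference of rows $k-2,k-1,k$ is $\pi\delta_{k-1,l}$. Hence
\begin{equation}\label{neg}
\det\big(G_{kl}(0)\big)_{k,l=1}^N=-\gamma\pi^N<0 .
\end{equation}

The polynomial \eqref{chi} for these masses is affine in $\mu_0$. Write the coefficient of $\mu_0$ as $t\,\Pi_s(t)$. Define polynomials $y_k(\tau)$ by
\begin{equation}\label{string}
y_0=0,\qquad y_1=1,\qquad y_{k+1}-2y_k+y_{k-1}=-\tau\mu_ky_k\quad(1\le k\le N),
\end{equation}
and put
\begin{equation}\label{Q}
w_k=k+c,\qquad Q(\tau)=w_0+\tau\sum_{k=1}^N(-1)^{k+1}\mu_kw_ky_k(\tau).
\end{equation}

\begin{lemma}\label{expand}
As $s\to0$, we have $\Pi_s(t)/s\to(1+\gamma)A\,Q(\pi t)$ coefficientwise.
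\end{lemma}

\begin{proof}
The polynomial $\Pi_s$ is the determinant whose column $0$ is $(G_{k0})$ and whose column $l\ge1$ is $(\delta_{kl}+t\mu_lG_{kl})$. Its row $0$ vanishes at $s=0$, so the limit is obtained by differentiating that row alone. Factor $1+\gamma$ out of column $0$, and then subtract $(-1)^l\gamma t\mu_l$ times the new column $0$ from column $l$. By \eqref{lattice} the limit is
\[
(1+\gamma)\det\begin{pmatrix}Ac&\big((-1)^lAt\mu_lw_l\big)_{l\ge1}\\[2pt] (\pi k)_{k\ge1}&\big(\delta_{kl}+\pi t\mu_l(k-l)_+\big)_{k,l\ge1}\end{pmatrix}.
\]
The lower right block is unit lower triangular. By \eqref{string}, it maps the vector $(y_l(\pi t))$ to the vector $(k)$. The Schur complement formula gives the result.
\end{proof}

\subsection{An inequality forced by the absence of flutter}

The next lemma is the central step. It assumes nothing about the ordering or the relative sizes of the masses.

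\begin{lemma}\label{key}
Let $N\ge1$, $c>0$ and $\mu_1,\dots,\mu_N>0$. If all zeros of the polynomial \eqref{Q} are real and negative, then
\[
\sum_{k=1}^N(-1)^{k+1}k\mu_k>0 .
\]
\end{lemma}

\begin{proof}
Set $Q_k=w_k$ for $k\ge N$, and define $Q_{N-1},\dots,Q_0$ by
\begin{equation}\label{back}
Q_{k-1}+2Q_k+Q_{k+1}=4w_k+\tau\mu_kQ_k\qquad(1\le k\le N).
\end{equation}
Then $Q_k(0)=w_k$, and $Q_k$ has degree $N-k$ for $k\le N$.

We first check that $Q_0=Q$. The sequences $U_k=Q_k-w_k$ and $v_k=(-1)^{k+1}y_k$ satisfy
\[
U_{k-1}+(2-\tau\mu_k)U_k+U_{k+1}=\tau\mu_kw_k,\qquad v_{k-1}+(2-\tau\mu_k)v_k+v_{k+1}=0 .
\]
Multiply the first equation by $v_k$ and the second by $U_k$, subtract, and sum over $1\le k\le N$. Since $v_0=U_N=U_{N+1}=0$ and $v_1=1$, we get $U_0=\tau\sum\mu_kw_kv_k$, as required.

Let $q_{k,j}$ be the coefficient of $\tau^j$ in $Q_k$. Equation \eqref{back} gives
\begin{equation}\label{array}
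\mu_kq_{k,j}=q_{k-1,j+1}+2q_{k,j+1}+q_{k+1,j+1}\qquad(1\le k\le N,\ j\ge0).
\end{equation}
Suppose that an array satisfies \eqref{array}, vanishes for large $j$, and is nonnegative for $k=0$ and $k=N+1$. Descending induction on $j$ shows that it is nonnegative for all $0\le k\le N+1$.

By hypothesis $Q_0=c\prod_{i=1}^N(1+\nu_i\tau)$ with all $\nu_i>0$. Put $\theta=\sum\nu_i>0$. The elementary symmetric functions of positive numbers satisfy $0\le e_{j+1}\le e_1e_j$, so $0\le q_{0,j+1}\le\theta q_{0,j}$. The preceding observation therefore applies both to $q_{k,j}$ and to $\theta q_{k,j}-q_{k,j+1}$. Writing $q_k=q_{k,1}$, we obtain
\begin{equation}\label{box}
q_0=\theta c,\qquad 0\le q_k\le\theta w_k,\qquad q_k=0\quad(k\ge N).
\end{equation}

For $j=0$, equation \eqref{array} reads $\mu_kw_k=q_{k-1}+2q_k+q_{k+1}$. This remains true for $k>N$ if we put $\mu_k=0$ there. The sequence $k/w_k$ vanishes at $k=0$, and its second difference at $k\ge1$ is $-2c/(w_{k-1}w_kw_{k+1})$. Summation by parts and \eqref{box} give
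\begin{align*}
\sum_{k=1}^N(-1)^{k+1}k\mu_k
&=\frac{q_0}{w_1}+2c\sum_{k=1}^{N-1}\frac{(-1)^{k+1}q_k}{w_{k-1}w_kw_{k+1}}\\
&\ge\theta c\Bigg[\frac1{w_1}-\sum_{\substack{2\le k\le N-1\\ k\ {\rm even}}}\Big(\frac1{w_{k-1}}-\frac1{w_{k+1}}\Big)\Bigg].
\end{align*}
The bracket telescopes to $1/w_J$, where $J$ is the largest odd integer not exceeding $N$. It is therefore positive.
\end{proof}

\subsection{Proof of Theorem~\ref{local}}

Put $\hat\kappa=\min(\kc,K_n)$, and consider any sequence of designs with
\begin{equation}\label{seq}
\hat\kappa\to K_n,\qquad\limsup\alpha_1\le\alpha_1^* .
\end{equation}
Lemmas~\ref{index} and~\ref{rigid} give $\alpha_i\to\alpha_i^*$. Normalize the masses by $\max_{i\ge2}m_i=1$. We claim that
\begin{equation}\label{claim}
m_1\to\infty,\qquad\text{and eventually}\quad\hat\kappa\alpha_1<\kappa_0 .
\end{equation}
It suffices to prove this along every subsequence for which $m_1\to\mu_0\in[0,\infty]$ and $m_{k+1}\to\mu_k\in[0,1]$ for $k\ge1$. Let $N\ge1$ be the largest index with $\mu_N>0$, and let $T=\{\alpha_{k+1}^*:\mu_k>0\}$.

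For fixed $\kappa<K_n$, the polynomials $\chi_\kappa/(1+m_1)$ converge to a polynomial $\bar\chi_\kappa$ with nonnegative coefficients. By Hurwitz's theorem, $\bar\chi_\kappa$ either vanishes identically or has only real zeros. Its coefficient of $t^{|T|}$ is a positive multiple of $D_\kappa(T)$, whether or not $\mu_0$ is finite. Lemma~\ref{index} now gives
\[
K_{N+1}=K_n\alpha_{N+1}^*\le\rho_{|T|}.
\]
By \eqref{rho} this forces $|T|=N+1$. Thus $\mu_0,\dots,\mu_N$ are all positive.

Suppose that $\mu_0$ is finite, and let $\kappa\uparrow K_n$. Every minor containing $\alpha_1^*$ tends to zero, by \eqref{lattice}. By \eqref{neg}, the coefficient of $t^N$ in $\bar\chi_\kappa$ tends to $-\gamma\pi^N\mu_1\cdots\mu_N/(1+\mu_0)<0$. This is impossible, so $\mu_0=\infty$.

It follows that $\bar\chi_{(1-s)K_n}(t)=t\,\Pi_s(t)$. By Lemma~\ref{expand} and Hurwitz's theorem, $Q$ has nonnegative coefficients and only real zeros. As $Q(0)=c>0$, the zeros are negative, and Lemma~\ref{key} applies. The trace of $\M$ at the admissible load $\hat\kappa$ is nonnegative, so \eqref{glat} gives
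\[
m_1g(\hat\kappa\alpha_1)\ge-\sum_{i=2}^nm_ig(\hat\kappa\alpha_i)\longrightarrow\gamma\pi\sum_{k=1}^N(-1)^{k+1}k\mu_k>0 .
\]
Hence $g(\hat\kappa\alpha_1)>0$ eventually. Since $\hat\kappa\alpha_1\to\kappa_0$, and $g$ changes from positive to negative there, \eqref{claim} follows.

Consequently there is an $\varepsilon_n>0$ such that
\begin{equation}\label{imp}
\alpha_1\le\alpha_1^*+\varepsilon_n\ \text{ and }\ \hat\kappa\ge K_n-\varepsilon_n\qquad\Longrightarrow\qquad\hat\kappa\alpha_1<\kappa_0 .
\end{equation}
Otherwise we could form a sequence satisfying \eqref{seq} and violating \eqref{claim}.

If a design in (i) had $\kc\ge K_n$, then \eqref{imp} would give $\alpha_1<\alpha_1^*$, contrary to Lemma~\ref{low}. Together with Theorem~\ref{bounds}, this proves (i). A sequence as in (ii) satisfies \eqref{seq} because of \eqref{imp}, which proves (ii).

For (iii), suppose that $\kc\ge K_n$. Testing $E_{K_n}$ with $1-\cos(2\pi\xi/\alpha_1)$ on the first span gives $K_n\alpha_1\le2\pi$. By (i), $K_n\alpha_1$ lies in $[\kappa_0+K_n\varepsilon_n,2\pi]$, where $g\le-\delta_n$ for some $\delta_n>0$. Nonnegativity of the trace at $K_n$ yields
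\[
\delta_nm_1\le(n-1)(1+K_n)\max_{i\ge2}m_i .
\]
Any $R_n>(n-1)(1+K_n)/\delta_n$ has the required property.\qed

\section{The effect of external damping}\label{sec:damping}

External damping can lower the critical load of a column with a tip mass \cite{Tommasini}. For the designs of Theorem~\ref{bounds} the loss is unbounded in $n$. Let the uniform rod have constant density $\varrho\ge0$, a uniform external viscous damping coefficient $\eta>0$, and no internal damping. A mode $y(\xi)e^{\sigma t}$ satisfies
\begin{equation}\label{damped}
y''''+\kappa^2y''+\Big[\eta\sigma+\sigma^2\Big(\varrho+\sum_{i=1}^nm_i\delta_{\alpha_i}\Big)\Big]y=0,
\end{equation}
with $y(0)=y'(0)=y''(1+)=y'''(1+)=0$.

\begin{theorem}
For every design, every $\varrho\ge0$, every $\eta>0$ and every $\kappa\in(2\pi,2\kappa_0)$, problem \eqref{damped} has an eigenvalue with ${\rm Re}\,\sigma>0$. Its critical load parameter is therefore at most $2\pi$.
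\end{theorem}

\begin{proof}
Let $f_1,f_2$ be the clamped solutions of \eqref{damped} with $(y'',y''')(0)=(1,0)$ and $(0,1)$. Put $W=f_1''f_2'''-f_2''f_1'''$. The eigenvalues are the zeros of $\Phi(\sigma)=W(1+)$. Between the masses the equation has constant coefficients, with characteristic roots of size $O(1+|\sigma|^{1/2})$. The jump conditions are polynomial in $\sigma$. Hence $\Phi$ is entire, of order at most $1/2$.

The derivative $W'$ equals $f_1f_2''-f_2f_1''$ times the bracket in \eqref{damped}. At $\sigma=0$ we have $f_1f_2''-f_2f_1''=\kappa^{-3}g(\kappa\xi)$. Thus $\Phi(0)=1$ and
\[
\Phi'(0)=\eta\kappa^{-4}h(\kappa)=4\eta\kappa^{-4}\sin(\kappa/2)\,g(\kappa/2)<0 .
\]
Hadamard's theorem gives $\Phi(\sigma)=\prod_j(1-\sigma/\sigma_j)$. Therefore $\sum_j{\rm Re}(1/\sigma_j)=-\Phi'(0)>0$, and some $\sigma_j$ has positive real part.
\end{proof}

\section{Concluding Remarks}

For the undamped uniform massless column, $\kappa_0+(n-1)\pi$ is the global supremum for $n\le3$. For every $n\ge2$ it is the exact supremum in the classes of Theorem~\ref{local}, and it is within $0.22$ of the global supremum. The limiting design consists of one clamped--pinned span and $n-1$ pinned--pinned spans, all buckling at the same load.

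For $n\ge4$ the unrestricted conjecture remains open. A counterexample would need $\alpha_1>\alpha_1^*+\varepsilon_n$ and $m_1<R_n\max_{i\ge2}m_i$. Our constants come from a compactness argument and are not explicit. A version of Lemma~\ref{key} for general positions of the masses would be a natural next step.

\end{document}
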